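\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The Frequency of Immoralities]{The Frequency of Immoralities for DAG Models on Triangle-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Markov equivalence class (MEC) of directed acyclic graphs (DAGs) is determined by its skeleton together with a choice of which induced $3$-paths are immoralities. We ask how strongly the skeleton can bias this choice. We prove that if the skeleton is triangle-free, then every induced $3$-path is an immorality in more than $1/9$ and at most $1/2$ of its MECs, and that both constants are best possible. For triangle-free skeleta whose minimum degree tends to infinity, the limiting range is $[1/4,1/3]$. We also show that every MEC on an $h$-node induced subgraph of a triangle-free skeleton occurs with frequency at least $1/(2^hh!)$. Triangles destroy all of these bounds. Any DAG can be forced to appear in nearly all MECs on a larger skeleton, even if the added triangles are far from it and from each other. The bounds come from a reversal symmetry of acyclic orientations which does not preserve Markov equivalence, but which still yields exact identities between numbers of classes.
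\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

A DAG model describes a system of random variables through the conditional independence relations encoded by a directed acyclic graph (DAG) $\G$. Different DAGs may encode the same relations, in which case they lie in the same \emph{Markov equivalence class} (MEC). By a theorem of Verma and Pearl \cite{VP90}, this happens exactly when they have the same underlying undirected graph, or \emph{skeleton}, and the same \emph{immoralities}, which are the induced subgraphs $i\to j\leftarrow k$. Once the skeleton is known, it therefore remains to decide which of its induced $3$-paths are immoralities. It is natural to ask how far these decisions are prejudged by treating all MECs on the skeleton as equally likely.

Earlier enumerative work has mainly (1) counted the MECs on a given number of nodes \cite{GP01,S03}, (2) computed the size of a single MEC \cite{HJY15,WBL22} or of the MEC of a random DAG \cite{ES26,SS22}, or (3) counted the MECs on a fixed skeleton \cite{RSU17a,RSU17b,Sh23}. Our question belongs to the third line. Radhakrishnan, Solus and Uhler \cite{RSU17a} introduced the polynomial $M(G;x)$, whose coefficient of $x^k$ counts the MECs on $G$ with $k$ immoralities, and they showed that maximizing the number of immoralities is NP-hard. In \cite{RSU17b} they studied this polynomial for trees and estimated the mean number of immoralities for caterpillars. They also plotted the proportion of induced $3$-paths that are immoralities, and noticed that it is near $0.3$ for large MECs on triangle-free graphs with $10$ nodes. To our knowledge, no bounds on the mean of this proportion, or on the frequency of a single immorality, have been proved for all trees or all triangle-free graphs.

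We write $G=(V,E)$ for an undirected graph and use calligraphic letters for DAGs. Let $M(G)=M(G;1)$ be the number of MECs on $G$. The \emph{frequency} $f_G(i\to j\leftarrow k)$ of an immorality is the proportion of these MECs that contain it. If $G$ has $t(G)>0$ induced $3$-paths, then the average of the frequencies is the \emph{immorality ratio}
\[
\rho(G):=\frac{M'(G;1)}{t(G)\,M(G)}.
\]
In this paper we determine the extremes of both quantities. Our main result is that
\[
\frac19<f_G(i\to j\leftarrow k)\le\frac12
\]
for every induced $3$-path in every triangle-free graph $G$. The same bounds follow for $\rho(G)$, and in both cases they are best possible, already for trees. In contrast, both quantities can be arbitrarily close to $0$ or to $1$ when triangles are allowed.

The paper is organized as follows. Section~\ref{sec: examples} contains the extremal examples. There we also count DAGs in place of MECs, and find that the frequency then lies in $[1/4,1/3)$ on every skeleton. In Section~\ref{sec: refining} we transfer the symmetry behind this fact from DAGs to equivalence classes on triangle-free graphs. Section~\ref{sec: bounds} contains the main result, in a form that allows any number of prescribed parents. It also shows that the range shrinks to $[1/4,1/3]$ as the three degrees grow, and that every local pattern of immoralities has frequency bounded away from zero. In Section~\ref{sec: beyond} we show that triangles can force any prescribed DAG.

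\section{Some First Examples}
\label{sec: examples}

Let $N(j)$ be the set of neighbors of a node $j$, and let $d_j$ be its degree. In a DAG, $\pa(j)$ and $\ch(j)$ denote the parents and children of $j$. The sets $\an(J)$ and $\de(J)$ of ancestors and descendants of a set $J$ are taken to include $J$. If $S\subseteq N(j)$ is an independent set with at least two nodes, then the condition $S\subseteq\pa(j)$ depends only on the MEC. We write $f_G(S\to j)$ for the proportion of MECs that satisfy it.

We will need finer partitions than the one into MECs. For $F\subseteq E$, two DAGs on $G$ are \emph{$F$-equivalent} if they are Markov equivalent and direct every edge of $F$ in the same way. We call the resulting classes \emph{$F$-classes} and denote their number by $M_F$. Let $E_W$ be the set of edges that meet a set of nodes $W$, and put $E_j:=E_{\{j\}}$. By \cite[Theorem 10]{HB12}, the $E_W$-classes are the interventional MECs obtained from observational data and single-node interventions at the nodes of $W$.

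\subsection{Stars, spiders and complete bipartite graphs}

Let $B$ be a graph with a distinguished node $j$ of positive degree, and let $B^m$ consist of $m$ copies of $B$ glued at $j$. For a neighbor $i$ of $j$ in $B$, let $\theta_i$ be the proportion of $E_j$-classes on $B$ that contain $i\to j$. Let $\theta$ be the mean of the $\theta_i$.

\begin{lemma}
\label{lem: gluing}
As $m\to\infty$, we have $\rho(B^m)\to\theta^2$. If $S$ consists of the copies of $i$ in $s\ge2$ different copies of $B$, then $f_{B^m}(S\to j)\to\theta_i^s$.
\end{lemma}

\begin{proof}
An $E_j$-class on $B^m$ is an $m$-tuple of $E_j$-classes on $B$. For all but a vanishing proportion of these tuples, $j$ has parents in at least two copies of $B$. In that case the immoralities at $j$ determine $\pa(j)$, and so the tuple is an entire MEC. The remaining MECs are unions of the remaining tuples. Hence we may compute limiting frequencies with a uniformly random tuple, whose entries are independent. This gives the second claim. The first follows because $B^m$ has $\binom m2\deg_B(j)^2$ induced $3$-paths with center $j$ and ends in different copies, and only $O(m)$ others.
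\end{proof}

\begin{example}
\label{ex: spider}
If $B$ is a single edge, then $B^m$ is a star and $\rho(B^m)\to1/4$. If $B$ is the path $j-i-w$, then $B^m$ is a spider with legs of length two. There are two $E_j$-classes on $B$ with $j\to i$ and one with $i\to j$, so $\theta=1/3$. Thus $\rho(B^m)\to1/9$, and $f_{B^m}(S\to j)\to3^{-s}$ for a set $S$ of $s\geq 2$ neighbors of the center.
\end{example}

\begin{example}
\label{ex: bipartite}
In every DAG on $K_{n,n}$, a proportion at least $1/3-o(1)$ of the $n^2(n-1)$ induced $3$-paths are immoralities. To see this, let $x_1,\ldots,x_{2n}$ be the indegrees, listed in a topological order. Their sum is $n^2$, and $x_1+\cdots+x_r\le r^2/4$ for all $r$. Therefore
\[
\sum_{r=1}^{2n}rx_r\ge\sum_{r=0}^{2n-1}\Big(n^2-\frac{r^2}{4}\Big)\ge\frac43n^3 .
\]
The Cauchy--Schwarz inequality gives $\sum_r x_r^2\ge(2/3-o(1))n^3$, so the number of immoralities is $\sum_r\binom{x_r}{2}\ge(1/3-o(1))n^3$.
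\end{example}

\subsection{Counting DAGs instead of classes}

In this subsection $G$ is an arbitrary graph. Fix a node $j$ and a set $S\subseteq N(j)$. For $J\subseteq S$, let $D_J$ be the family of DAGs on $G$ in which
\[
\ch(j)\cap S=\de(J)\cap S .
\]
In particular, $D_\emptyset$ is the family of DAGs with $S\subseteq\pa(j)$. We write $D_k$ for $D_{\{k\}}$. Two properties of these families will be used repeatedly.
\begin{enumerate}
\item[(P1)] Every DAG lies in some $D_J$. Indeed, we may take $J=\ch(j)\cap S$, since a descendant of a child of $j$ is not a parent of $j$.
\item[(P2)] The families $D_\emptyset$ and $D_k$, for $k\in S$, are pairwise disjoint. Indeed, in $D_k$ the node $k$ is the unique element of $\ch(j)\cap S$ that is an ancestor of all the others.
\end{enumerate}
The next lemma uses a variant of the path-reversal argument for the theorem of Greene and Zaslavsky \cite{GZ83} that the number of acyclic orientations with a prescribed unique source does not depend on that source; see the proof of \cite[Lemma 3.3]{BN20}.

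\begin{lemma}
\label{lem: reversal}
\begin{enumerate}
\item[(a)] For every $J\subseteq S$ we have $|D_J|=|D_\emptyset|$.
\item[(b)] For $k\in S$, the DAGs with $\pa(j)\cap S=\{k\}$ are equinumerous with the DAGs in which $S\subseteq\ch(j)$ and $\de(k)\cap S=\{k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a DAG, let $T=\an(J)$, and let $\varphi_J$ reverse every arrow with at least one end in $T$. No arrow enters $T$ before the reversal, so none leaves $T$ after it. Hence the result is acyclic and satisfies $\de(J)=T$. The map $\varphi_J$ is therefore a bijection on the DAGs on $G$, and its inverse reverses every arrow with an end in $\de(J)$.

If $S\subseteq\pa(j)$, then $j\notin T$, so the nodes of $S$ that become children of $j$ are exactly those in $T$. The image thus lies in $D_J$. Conversely, in a member of $D_J$ we have $J\subseteq\ch(j)$, and so $j\notin\de(J)$. The inverse map then turns all children of $j$ in $S$ into parents and keeps the parents in $S$. This proves (a).

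For (b), take $J=\{k\}$. If $\pa(j)\cap S=\{k\}$, then $j$ and the nodes of $S\setminus\{k\}$ are proper descendants of $k$, so they lie outside $T$. Among the edges between $j$ and $S$, only $k\to j$ is reversed, and the image is of the second kind. In the same way, the inverse map takes DAGs of the second kind to DAGs of the first kind.
\end{proof}

\begin{theorem}
\label{thm: dags}
Let $G$ be any graph and let $S\subseteq N(j)$ have $s$ nodes. The proportion of DAGs on $G$ with $S\subseteq\pa(j)$ lies in $[2^{-s},1/(s+1)]$. The proportion of DAGs in which a given induced $3$-path is an immorality lies in $[1/4,1/3)$. All of these bounds are best possible.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem: reversal}(a), (P1) and (P2), the number of DAGs on $G$ is at most $2^s|D_\emptyset|$ and at least $(s+1)|D_\emptyset|$. Stars and complete graphs attain these bounds. If $S=\{i,k\}$ with $i$ and $k$ nonadjacent, then a DAG given by an order beginning $j,i,k$ lies in none of $D_\emptyset,D_i,D_k$. So the bound $1/3$ is strict, and it is approached in Example~\ref{ex: bipartite}.
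\end{proof}

\section{Refining MECs on Triangle-Free Graphs}
\label{sec: refining}

The maps $\varphi_J$ create and destroy immoralities, so they do not act on equivalence classes. In this section we show that a version of Lemma~\ref{lem: reversal} nevertheless holds for classes. Throughout, $G$ is triangle-free. Two DAGs on $G$ are then Markov equivalent exactly when the same nodes have two or more parents, and each of these nodes has the same parents in both.

We first describe a single $F$-class. Given a DAG $\G$ and $F\subseteq E$, call a node \emph{fixed} if it is a descendant of a node that has at least two parents or is the head of an arrow on an edge of $F$. Call the other nodes \emph{free}. The following lemma is a triangle-free form of the theory of essential graphs \cite{AMP97,HB12}; compare \cite[Lemma 3.2]{RSU17b}.

\begin{lemma}
\label{lem: structure}
The free nodes of $\G$ induce a forest that contains no edge of $F$, and every edge between a free node and a fixed node points to the fixed node. The $F$-class of $\G$ consists of the DAGs obtained by choosing a root in each tree of this forest, directing the tree away from its root, and keeping all other arrows.
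\end{lemma}

\begin{proof}
A child of a fixed node is fixed, and so is the head of an arrow on an edge of $F$. A free node has at most one parent, whereas the last node of any cycle in a topological order has at least two. So the free nodes induce a forest, and each of its trees is directed away from a root. Changing the roots creates no directed cycle, and it changes neither the immoralities nor the arrows on $F$.

Conversely, let $\G'$ be $F$-equivalent to $\G$. We show, by induction along a topological order of $\G$, that each fixed node $v$ has the same parents in $\G'$. This is clear if $v$ has two or more parents. Otherwise $v$ has exactly one parent $u$, and either $\{u,v\}\in F$ or $u$ is fixed. In both cases $u\to v$ is an arrow of $\G'$, and a second parent of $v$ would give a new immorality. Thus $\G'$ agrees with $\G$ on all edges at fixed nodes. Since each free node has at most one parent in $\G'$, each tree is directed away from a root.
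\end{proof}

In particular, the fixed nodes and the trees depend only on the class, and so does the set of descendants of any fixed node.

Next we count classes by a signed count of DAGs. The method is inclusion-exclusion over sources, as in the enumeration of DAGs and of MECs of size one (see \cite{S03}), with edges in the role of sources. Fix a linear order on $V$. An \emph{induced matching} is a set $\mu$ of disjoint edges such that no other edge joins two nodes of $V(\mu)$. For a DAG $\HH$ on $G-V(\mu)$, let $\HH^\mu$ be the DAG on $G$ that extends $\HH$ as follows. Each edge of $\mu$ points to its larger end, and all other edges that meet $V(\mu)$ point away from $V(\mu)$.

\begin{lemma}
\label{lem: signed}
If a family $A$ of DAGs on $G$ is a union of $F$-classes, then the number of $F$-classes in $A$ is
\[
\sum_{\mu}(-1)^{|\mu|}\,\#\{\HH:\HH^\mu\in A\},
\]
where $\mu$ ranges over the induced matchings of $G$ that are disjoint from $F$.
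\end{lemma}

\begin{proof}
We may assume that $A$ is a single class, with trees $\tau_1,\ldots,\tau_\ell$. Suppose that $\HH^\mu\in A$. Then both ends of each edge of $\mu$ are free, and the smaller end is a root. So $(\mu,\HH)$ selects from each tree either an edge of $\mu$ or, if the tree contains none, its root. Conversely, select a node or an edge from each tree, and root the tree at that node or at the smaller end of that edge. By Lemma~\ref{lem: structure}, the selected edges form an induced matching $\mu$ disjoint from $F$, and the resulting member of $A$ has the form $\HH^\mu$. The sum therefore equals $\prod_{r=1}^\ell(|V(\tau_r)|-|E(\tau_r)|)=1$.
\end{proof}

\begin{lemma}
\label{lem: transfer}
Let $S\subseteq N(j)$ and $F\supseteq E_j$. Then for $J\subseteq S$ and $k\in S$,
\begin{enumerate}
\item[(a)] the number of $F$-classes in $D_J$ equals the number of $(F\cup E_J)$-classes in $D_\emptyset$, and
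\item[(b)] the number of $F$-classes with $S\subseteq\ch(j)$ and $\de(k)\cap S=\{k\}$ equals the number of $(F\cup E_k)$-classes with $\pa(j)\cap S=\{k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a member of $D_J$, the nodes of $J$ are children of $j$ and hence are fixed. So $D_J$ is a union of $F$-classes, each of which is also an $(F\cup E_J)$-class. We may thus compute both numbers in (a) by Lemma~\ref{lem: signed}, with the edge set $F\cup E_J$.

Let $\mu$ be an induced matching in this sum, so that $V(\mu)$ avoids $J\cup\{j\}$. In $\HH^\mu$, the nodes of $S\cap V(\mu)$ are parents of $j$, and $J$ has the same descendants as in $\HH$. Hence $\HH^\mu$ lies in $D_J$, or in $D_\emptyset$, exactly when $\HH$ lies in the corresponding family for the graph $G-V(\mu)$ and the set $S\setminus V(\mu)$. By Lemma~\ref{lem: reversal}(a), the two sums agree term by term.

For (b) we argue in the same way with $J=\{k\}$. If $V(\mu)$ meets $S$, then both terms are zero. Otherwise they agree by Lemma~\ref{lem: reversal}(b).
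\end{proof}

To use Lemma~\ref{lem: transfer}, we must control how the number of classes grows when $F$ is enlarged. Fix a node $v$ and put $F'=F\cup E_v$. Let $C$ be an $F$-class in which $v$ is free, and let $P$ be the set of neighbors of $v$ in its tree. Choose $\G\in C$ in which $v$ is a root. For $I\subseteq P$, let $\G_I$ be obtained from $\G$ by reversing the arrows from $v$ to $I$. The nodes of $I$ become sources, so $\G_I$ is acyclic. Its $F'$-class $C_I$ does not depend on the choice of $\G$, since that choice only affects the roots of the other trees. We call $\{C_I:I\subseteq P\}$ the \emph{block} of $C$.

\begin{lemma}
\label{lem: blocks}
Distinct blocks are disjoint, and an $F'$-class that lies in no block is an $F$-class. The $2^{|P|}$ members of a block agree on $F$, and together they make up exactly $2^{|P|}-|P|$ $F$-classes. Consequently, for any orientation of a subset of $F$, the number of $F'$-classes containing it is at most twice the number of $F$-classes containing it.
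\end{lemma}

\begin{proof}
By Lemma~\ref{lem: structure}, $C$ is the union of the $|P|+1$ classes $C_I$ with $|I|\le1$. An $F$-class in which $v$ is fixed is a single $F'$-class. This applies to each $C_I$ with $|I|\ge2$, and to every class outside the blocks. The reversed arrows lie in a tree of $C$, so they are not on $F$.

To see that blocks are disjoint, note that the immoralities of $\G$ are those of $\G_I$ that are not centered at $v$, and that $\G$ and $\G_I$ agree on $F$. So $C_I$ determines $C$. The last claim follows from the inequality $2^r\le2(2^r-r)$ for integers $r\ge0$.
\end{proof}

\section{Bounding the Frequency of Immoralities on Triangle-Free Graphs}
\label{sec: bounds}

We now prove the main result, and then refine it for nodes of high degree and extend it to larger patterns. Given $j$ and $S\subseteq N(j)$, let $n_J$ be the number of $E_{J\cup\{j\}}$-classes with $S\subseteq\pa(j)$. We put $n:=n_\emptyset$ and $n_k:=n_{\{k\}}$. If $|S|\ge2$, then $j$ is fixed in every MEC with $S\subseteq\pa(j)$, so that $f_G(S\to j)=n/M(G)$. Lemmas~\ref{lem: transfer}(a) and~\ref{lem: blocks} give
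\begin{equation}
\label{eq: nJ}
\#\{E_j\text{-classes in }D_J\}=n_J
\qquad\text{and}\qquad
n\le n_J\le2^{|J|}n .
\end{equation}

\subsection{Sharp bounds}

\begin{theorem}
\label{thm: main}
Let $G$ be triangle-free, and let $S\subseteq N(j)$ have $s\ge2$ nodes. Then
\[
\frac1{3^s}<f_G(S\to j)\le\frac{2}{s+2}.
\]
In particular, every induced $3$-path $i-j-k$ satisfies
\[
\frac19<f_G(i\to j\leftarrow k)\le\frac12,
\]
with equality on the right if and only if the path is a connected component of $G$. The lower bound is best possible for every $s$, even for trees.
\end{theorem}

\begin{proof}
We start with the lower bound. By (P1) and \eqref{eq: nJ},
\[
M_{E_j}\le\sum_{J\subseteq S}n_J\le\sum_{J\subseteq S}2^{|J|}n=3^sn .
\]
Let $i\in S$. An order beginning $i,j$ and the same order with $i$ and $j$ exchanged give Markov equivalent DAGs that differ on $E_j$. So $M(G)<M_{E_j}$, and the lower bound follows. Example~\ref{ex: spider} shows that it is best possible.

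For the upper bound, call an $E_j$-class \emph{good} if it lies in $D_k$ for some $k\in S$. By (P2) and \eqref{eq: nJ}, there are $\sum_{k\in S}n_k\ge sn$ good classes. None of them lies in $D_\emptyset$. We claim that
\begin{equation}
\label{eq: good}
\#\{\text{good classes}\}\le2\,(M(G)-n),
\end{equation}
which gives $(s+2)n\le2M(G)$, as required. The right-hand side is twice the number of MECs outside $D_\emptyset$. We apply Lemma~\ref{lem: blocks} with $F=\emptyset$ and $v=j$, and compare the two sides in three cases.
\begin{enumerate}
\item A MEC outside the blocks is a single $E_j$-class, so it contains at most one good class.
\item In a block with $S\not\subseteq P$, some node of $S$ is a child of $j$ in every member. So all $2^{|P|}-|P|$ MECs of the block lie outside $D_\emptyset$. They contain at most $2^{|P|}\le2(2^{|P|}-|P|)$ good classes in total.
\item In a block with $S\subseteq P$, each node of $S$ that is a child of $j$ has no other parent. So $C_I$ is good exactly when $|S\setminus I|=1$. Among the classes $C_I$ with $|I|\le1$, which form the MEC $C$, two are good if $s=2$ and none is good if $s>2$. Every other MEC of the block is a single $E_j$-class. Hence each MEC of the block contains at most two good classes.
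\end{enumerate}
This proves \eqref{eq: good}.

It remains to treat equality for $S=\{i,k\}$. If the path is a component, then the frequency is $1/2$. Conversely, frequency $1/2$ requires $n_i=n_k=n$ and equality in \eqref{eq: good}. Suppose that $i$ has a neighbor $w\ne j$. An order beginning $w,i,k,j$ and the same order with $w$ and $i$ exchanged give $E_j$-equivalent members of $D_\emptyset$ that differ on $E_i$. Then $n_i>n$, a contradiction. So $i$ is a leaf, and likewise $k$. Case (2) therefore cannot occur, and every MEC outside $D_\emptyset$ must contain exactly two good classes. If $j$ had a third neighbor $w$, then a MEC with $i\to j\leftarrow w$ and $j\to k$ would be a single $E_j$-class outside $D_\emptyset$. Hence the path is a component.
\end{proof}

\subsection{Nodes of high degree}

The gap between Theorems~\ref{thm: dags} and~\ref{thm: main} comes from the factor $2$ in Lemma~\ref{lem: blocks}. We show next that this factor tends to $1$ with the degree. Put
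\[
\eps(d):=\sqrt{2/(d+1)} .
\]

\begin{lemma}
\label{lem: decay}
Let $G$ be triangle-free, let $F\subseteq E$, and put $F'=F\cup E_v$ for a node $v$. Then $M_{F'}-M_F\le\eps(d_v)\,M_{F'}$.
\end{lemma}

\begin{proof}
For $S\subseteq N(v)$, let $c(S)$ be the number of $F'$-classes with $S\subseteq\ch(v)$. We first prove by induction on $s=|S|$ that
\begin{equation}
\label{eq: cS}
c(S)\le\frac{M_{F'}}{\sqrt{s+1}} .
\end{equation}
This is clear for $s=0$, so let $s\ge1$. In each class counted by $c(S)$, some $k\in S$ satisfies $\de(k)\cap S=\{k\}$. Choose a node $k$ that does so in at least $c(S)/s$ classes. By Lemma~\ref{lem: transfer}(b), at least $c(S)/s$ of the $(F'\cup E_k)$-classes have $\pa(v)\cap S=\{k\}$. By Lemma~\ref{lem: blocks}, at least $c(S)/(2s)$ of the $F'$-classes have this property. The number of such $F'$-classes is $c(S\setminus\{k\})-c(S)$, and so
\[
c(S)\le\frac{2s}{2s+1}\,c(S\setminus\{k\})\le\sqrt{\frac{s}{s+1}}\;c(S\setminus\{k\}).
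\]
This completes the induction.

Now split $N(v)$ into two sets $S_1$ and $S_2$, each with at least $(d_v-1)/2$ nodes. In a block, the classes $C_I$ with $S_1\subseteq\ch(v)$ are those with $I\subseteq P\cap S_2$. Their number is $2^{|P\cap S_2|}\ge2|P\cap S_2|$, and the same holds with $S_1$ and $S_2$ exchanged. Summing over the blocks and using \eqref{eq: cS}, we obtain
\[
M_{F'}-M_F=\sum_{\text{blocks}}|P|\le\frac{c(S_1)+c(S_2)}{2}\le\eps(d_v)\,M_{F'} .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm: degree}
Let $G$ be triangle-free, and let $S\subseteq N(j)$ have $s\ge2$ nodes. Then
\[
\frac1{2^s}-\sum_{k\in S}\eps(d_k)\;\le\;f_G(S\to j)\;\le\;\frac{1+2\eps(d_j)}{s+1}.
\]
\end{theorem}

\begin{proof}
By (P2) and \eqref{eq: nJ}, we have $(s+1)n\le M_{E_j}$. Lemmas~\ref{lem: decay} and~\ref{lem: blocks} give
\[
M_{E_j}\le M(G)+\eps(d_j)M_{E_j}\le(1+2\eps(d_j))M(G),
\]
which proves the upper bound.

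For the lower bound, put $F=E_{S\cup\{j\}}$. By Lemma~\ref{lem: transfer}(a), each $D_J$ contains exactly $n_S$ of the $F$-classes, so (P1) gives $n_S\ge2^{-s}M_F$. The number of classes gained inside $D_\emptyset$ on passing from $E_j$ to $F$ is at most the number gained in total. Applying Lemma~\ref{lem: decay} to the nodes of $S$ one at a time, we get
\[
n_S-n\le M_F-M_{E_j}\le M_F\sum_{k\in S}\eps(d_k).
\]
Thus $n\ge\big(2^{-s}-\sum_{k}\eps(d_k)\big)M_F$. The claim is trivial if this coefficient is negative, and otherwise it follows from $M_F\ge M(G)$.
\end{proof}

Averaging over the induced $3$-paths gives the following bounds on the logarithmic derivative of $M(G;x)$ at $x=1$.

\begin{corollary}
\label{cor: ratio}
Let $G$ be triangle-free, with $t(G)>0$. Then $1/9<\rho(G)\le1/2$, and both constants are best possible. If $G$ has minimum degree $\delta$ and average degree $\bar d>1$, then
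\[
\frac14-\sqrt{\frac{8}{\delta+1}}\;\le\;\rho(G)\;\le\;\frac13+\frac1{\sqrt{\bar d-1}} .
\]
Both $1/4$ and $1/3$ are limits of $\rho$ along sequences of connected triangle-free graphs with $\delta\to\infty$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm: main}, Example~\ref{ex: spider} and the case of the $3$-path. The displayed lower bound is immediate from Theorem~\ref{thm: degree}. For the upper bound, let $G$ have $p$ nodes. By convexity, $t(G)=\sum_j\binom{d_j}{2}\ge p\bar d(\bar d-1)/2$. Hence the mean of $\eps(d_j)^2$ over the centers $j$ of all induced $3$-paths is
\[
\frac1{t(G)}\sum_j\frac{d_j(d_j-1)}{d_j+1}\le\frac{p\bar d}{t(G)}\le\frac{2}{\bar d-1}.
\]
Theorem~\ref{thm: degree} and the Cauchy--Schwarz inequality give $\rho(G)\le\frac13+\frac23\sqrt{2/(\bar d-1)}$, which suffices.

Together with Example~\ref{ex: bipartite}, the upper bound shows that $\rho(K_{\delta,\delta})\to1/3$. Finally, let $B=K_{\delta,\delta}$ in Lemma~\ref{lem: gluing}. Applying \eqref{eq: nJ} to $B$ with $S=J=\{i\}$ shows that $\theta_i\le1/2$, so $\lim_m\rho(B^m)\le1/4$. By the lower bound, $\rho(B^m)\to1/4$ if $\delta\to\infty$ and $m$ grows fast enough with $\delta$.
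\end{proof}

\begin{remark}
The term $1/\sqrt{\bar d-1}$ cannot simply be dropped. The $3$-path has $\rho=1/2$, and the star with three leaves has $\rho=2/5$. We do not know whether $\rho(G)\le1/3+o(1)$ holds for all connected triangle-free graphs as the number of nodes grows. We also do not know the best upper bound in Theorem~\ref{thm: main} for $s\ge3$.
\end{remark}

\subsection{Arbitrary patterns of immoralities}

For $U\subseteq V$, each MEC on $G$ induces a MEC on the subgraph $G[U]$, namely the one given by its immoralities inside $U$. We show that a triangle-free graph cannot make any of these rare.

\begin{theorem}
\label{thm: patterns}
Let $G$ be triangle-free, and let $U\subseteq V$ have $h$ nodes. Every MEC on $G[U]$ is induced by at least $M(G)/(2^hh!)$ MECs on $G$.
\end{theorem}

\begin{proof}
We use the classical fact that, in any graph $\Gamma$, all orderings of a clique extend to the same number of DAGs. This follows by induction on the number of edges. If no edge has an end outside the clique, then each ordering has one extension. If $e$ is such an edge, then the number of extensions is the sum of the numbers for $\Gamma-e$ and $\Gamma/e$, by the deletion-contraction argument of Stanley \cite{St73}, which preserves the arrows on the clique.

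Say that a DAG \emph{respects} an ordering $\sigma$ of $U$ if no directed path leads from a node of $U$ to an earlier one. The DAGs on a graph that respect $\sigma$ are in bijection with the extensions of $\sigma$ in the graph obtained by completing $U$ to a clique. So their number does not depend on $\sigma$.

With respect to $E_U$, every child of a node of $U$ is fixed. So the DAGs on $G$ that respect $\sigma$ form a union of $E_U$-classes. In Lemma~\ref{lem: signed}, the DAG $\HH^\mu$ respects $\sigma$ exactly when $\HH$ does. Hence the number of $E_U$-classes that respect $\sigma$ is also independent of $\sigma$. Every class respects some ordering, so this number is at least $M_{E_U}/h!\ge M(G)/h!$.

Now take a DAG $\mathcal O$ in the given MEC on $G[U]$, and let $\sigma$ be a topological order of $\mathcal O$. All classes that respect $\sigma$ contain $\mathcal O$. Let $F$ be the edge set of $G[U]$. Applying Lemma~\ref{lem: blocks} to each node of $U$ in turn, we find at least $M(G)/(2^hh!)$ $F$-classes that contain $\mathcal O$. Since they agree on $F$, they lie in distinct MECs.
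\end{proof}

\section{Beyond Triangle-Free Graphs}
\label{sec: beyond}

Theorem~\ref{thm: dags} holds for all skeleta, so one might expect bounds for MECs to do so as well. We end by showing that they do not, even if the skeleton has no short cycles near the immorality in question. We first note that attaching many leaves to a node has the same effect as intervening at it.

\begin{lemma}
\label{lem: leaves}
Let $G_0$ be any graph, let $K$ be a set of its nodes, and let $F$ be a set of its edges. Let $G_L$ be obtained by attaching $L$ new leaves to each node of $K$. Apart from a proportion tending to $0$ as $L\to\infty$, the $F$-classes on $G_L$ are in bijection, by restriction, with the pairs consisting of an $(F\cup E_K)$-class on $G_0$ and a choice of at least two new leaves as parents of each node of $K$.
\end{lemma}

\begin{proof}
Call a DAG on $G_L$ \emph{anchored} if each node of $K$ has at least two new leaves as parents. This property depends only on the MEC. In an anchored DAG, each parent of a node of $K$ forms an immorality with one of these leaves, so the immoralities determine all arrows at $K$. Conversely, the arrows at $K$ and the immoralities in $G_0$ determine all immoralities. So the anchored classes correspond to the stated pairs. There are at least $(2^L-L-1)^{|K|}$ of them, whereas only $O(L\,2^{L(|K|-1)})$ DAGs are not anchored.
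\end{proof}

\begin{theorem}
\label{thm: forcing}
Let $\mathcal D$ be a DAG with skeleton $H$, let $\eta>0$, and let $g\ge3$ be an integer. There is a graph $G$, containing $H$ as an induced subgraph, with the following properties.
\begin{enumerate}
\item[(a)] For a proportion at least $1-\eta$ of the MECs on $G$, every member restricts to $\mathcal D$ on $H$.
\item[(b)] Every cycle of length at most $g$ that is not contained in $H$ is a triangle. These triangles are at distance at least $g$ from $H$ and from each other.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Gamma(u,v)$ be the following gadget. Take a path of length $2g+1$ from $u$ to $v$, with middle edge $\{x,y\}$ and with $x$ nearer to $u$. Add a node $z$ adjacent to $x$ and $y$, and a leaf $w$ adjacent to $x$. Let $T$ be the number of $E_{\{u,v\}}$-classes on the gadget.

A DAG on the gadget has a directed path from $u$ to $v$ exactly when the long path is directed from $u$ to $v$, because $x\to z\to y$ forces $x\to y$. The long path is induced, so this happens exactly when its first arrow leaves $u$ and it contains no immorality. The property thus depends only on the class, and the same is true for paths from $v$ to $u$. We count the classes of both kinds.
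\begin{enumerate}
\item Suppose that the path is directed from $u$ to $v$. Immoralities can only be centered at $x$. They record whether $z\to x$ and whether $w\to x$, and all combinations occur. This gives $4$ classes.
\item Suppose that the path is directed from $v$ to $u$. The immoralities record whether $z\to y$ and whether $w\to x$. If $z\to y$, then $z\to x$, and we get $2$ classes. If $y\to z$, then the direction of $\{x,z\}$ is recorded exactly when $w\to x$, and we get $3$ classes. This gives $5$ classes.
\end{enumerate}
In particular $T\ge9$.

For each arrow $v\to u$ of $\mathcal D$, attach $q$ copies of $\Gamma(u,v)$ to $H$, disjoint except at $u$ and $v$. Call the result $G_0$, and put $U=V(H)$. An $E_U$-class on $G_0$ consists of a DAG $\mathcal O$ on $H$ and a class on each gadget. The only constraint is that no gadget has a directed path opposing the arrow of $\mathcal O$ between its ends. So a gadget allows $T-4$ choices if this arrow agrees with $\mathcal D$, and $T-5$ choices otherwise. The number of $E_U$-classes that contain $\mathcal O$ is therefore proportional to
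\[
\Big(\frac{T-5}{T-4}\Big)^{q\,\Delta},
\]
where $\Delta$ is the number of edges on which $\mathcal O$ and $\mathcal D$ differ. For large $q$, a proportion at least $1-\eta/2$ of the $E_U$-classes contain $\mathcal D$.

Now apply Lemma~\ref{lem: leaves} with $K=U$ and $F=\emptyset$. For large $L$, the graph $G=G_L$ satisfies (a). A cycle that is neither in $H$ nor one of the triangles $xyz$ must cross a gadget from end to end, and this gives (b).
\end{proof}

Taking $H$ to be a $3$-path, we see that a single immorality can have frequency arbitrarily close to $0$ or to $1$. Without the restriction on short cycles, the same is true of the average over all induced $3$-paths.

\begin{corollary}
\label{cor: all graphs}
Over all connected graphs $G$ with $t(G)>0$, the infimum of $\rho(G)$ is $0$ and the supremum is $1$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem: gluing}, it suffices to find connected graphs $B$ with $\theta$ arbitrarily close to $0$ and to $1$. Fix $r\ge1$ and $\eta>0$. Let $H$ be the complete graph on $U=K\cup\{j\}$, where $|K|=r$, and let $\mathcal D$ be an ordering of $U$ with $j$ first. As in the proof of Theorem~\ref{thm: forcing}, construct $G_0$ so that a proportion at least $1-\eta$ of its $E_U$-classes contain $\mathcal D$.

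Form $G_1$ by adding a set $X$ of at least $\deg_{G_0}(j)/\eta$ nodes, each with neighborhood $U$. An $E_U$-class on $G_1$ consists of an $E_U$-class on $G_0$ and, for each node of $X$, one of the $r+2$ positions in the ordering of $U$. If $j$ is first, then exactly one of these positions makes the node a parent of $j$.

Let $B$ be obtained from $G_1$ by attaching $L$ leaves to each node of $K$. By Lemma~\ref{lem: leaves} with $F=E_j$, for large $L$ we have $\theta\le1/(r+2)+3\eta$. Here the three error terms come from the classes that do not contain $\mathcal D$, the neighbors of $j$ outside $X$, and the classes that are not anchored. If $j$ is last in $\mathcal D$, then the same argument gives $\theta\ge1-1/(r+2)-3\eta$. Since $r$ and $\eta$ are arbitrary, the proof is complete.
\end{proof}

\end{document}
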